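# The Log-Determinant Cost Gives Order-Optimal Load Sensitivity in Generic Dextrous Hand Grasping

Claude

*Autonomous unpublished manuscript*

***Abstract*—In dextrous hand grasping, finger forces can be computed by minimizing a trace minus log-determinant cost over 2×2 matrix blocks. We determine how sensitive these forces are to the load, and whether another rule could do better. For a generic force closure grasp with point contacts, their Lipschitz constant over loads of size at most $T$ has exact order $1$, $T^{1/4}$, or $T^{1/2}$ as $T\to\infty$. No rule whose weighted total force stays within a constant of the minimum attains a lower order. The minimal forces have sharp Hölder exponent $1$, $2/3$, or $1/2$, respectively. A symmetric three-finger grasp shows all three cases, with transitions at friction angles of 60° and 30°. The results follow from a theorem on generic semidefinite programs with a compact, strictly feasible dual set. Near every right-hand side, the solution has sharp Hölder exponent $1$ or $k/(k+1)$, with $k$ an integer at most the largest block size, and the central path has the least order of Lipschitz constant possible for its accuracy.**

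***Index Terms*—Central path, dextrous hand, Hölder continuity, optimal grasping, positive definite programming, sensitivity analysis.**

## I. Introduction

A robotic hand must redistribute its finger forces whenever the load on the grasped object changes. The forces should be small, to protect the object. They should also vary gently with the load, so that errors in a load estimate are not amplified at the actuators. This paper studies the conflict between these requirements.

Positive definite programming was applied to grasping in [1] and [2]. Helmke, Hüper, and Moore [3] reduced the friction constraints to 2×2 blocks of a matrix $P$, and gave a quadratically convergent algorithm for the cost $\mathrm{tr}(P)-\log\det(P)$. A fast interior-point solver followed in [4]. In [3], the minimizer $P^*(b)$ is shown to be a smooth function of the load $b$, and the cost is accepted as appropriate. We ask how large the derivative of $P^*$ can be, and whether another choice of forces could be as economical and less sensitive.

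For polyhedral cones, the derivative is uniformly bounded, by the theorem of Dikin, Stewart, and Todd [5]–[7]. For semidefinite programs, the closest earlier work is that of Sturm and Zhang [8]. Under strict complementarity, they prove that the derivative is bounded along the central path of each fixed $b$, and they show that the bound need not be uniform in $b$.

The unregularized solution is locally Lipschitz under primal and dual nondegeneracy [9], and these conditions hold for almost all problems [10]. Quadratic growth gives Hölder estimates with exponent $1/2$ [11]. Robinson's example of a parametric quadratic program [12], revisited for control in [13], shows how Lipschitz continuity can fail. A hand, however, must cope with a whole ball of loads, including the exceptional ones, and these results do not identify the sharp exponents there.

More recently, the logarithmic barrier has been shown to be an optimal smoother, along a certain direction, for model predictive control [14]. The constraints there are polyhedral, so the first derivative is bounded and the comparison concerns the second.

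Our contributions are the following. Constants may depend on the grasp and on the set of loads.

- For generic data satisfying force closure, each load is assigned an order $k\in\{1,\dots,d,\infty\}$, where $d$ is the largest block size. Near that load, the minimal forces have sharp Hölder exponent $k/(k+1)$.
- With barrier weight $\epsilon$, the log-determinant forces have Lipschitz constant of order $\epsilon^{-1/(2k)}$ there. Every feasible rule that exceeds the minimal force by at most $\epsilon$ has a Lipschitz constant of at least this order.
- These statements hold for generic point contact geometries, with exactly the cost of [3]. For the symmetric three-finger grasp, the order is found explicitly.

Section II sets up the problem. The upper bound is proved in Section III, and the lower bound and main theorem in Section IV. Section V treats genericity and examples. Section VI concludes.

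## II. Grasping Constraints and Cost Function

### A. Constraints: Background

Let finger $i$, for $i=1,\dots,N$, touch the object at $r_i\in\mathbb R^3$, with inward unit normal $\mathbf n_i$ and friction coefficient $\mu_i>0$. Its force $c_i\in\mathbb R^3$ has normal component $c_{i,1}$ and tangential components $c_{i,2},c_{i,3}$. As observed in [3], $c_i$ lies in the closed friction cone if and only if

$$P_i=\begin{bmatrix}\mu_ic_{i,1}+c_{i,2}&c_{i,3}\\ c_{i,3}&\mu_ic_{i,1}-c_{i,2}\end{bmatrix}\ge0. \tag{1}$$

With $P=\mathrm{Blockdiag}(P_1,\dots,P_N)$, the load $b\in\mathbb R^6$ is balanced when

$$\mathcal A(P):=\sum_i(c_i,\ r_i\times c_i)=b. \tag{2}$$

We work in a more general setting. Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a fixed block diagonal pattern and blocks of size at most $d$. Matrices carry the Frobenius norm. The *data* are a linear map $\mathcal A:\mathcal S\to\mathbb R^m$ and a matrix $C\in\mathcal S$.

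*Standing assumption:* $C>0$, the map $\mathcal A$ is onto, and $\mathcal A(P_0)=0$ for some $P_0>0$.

For a grasp, $m=6$, $d=2$, $n=2N$, and $C=I$, and the assumption is force closure. Define

$$S(\beta)=C-\mathcal A^*\beta,\qquad Y=\{\beta\in\mathbb R^m\mid S(\beta)\ge0\}. \tag{3}$$

The set $Y$ is compact, since $\mathrm{tr}(S(\beta)P_0)$ is constant. By semidefinite duality, $\mathrm{tr}(CP)$ attains its minimum on $\{P\ge0\mid\mathcal A(P)=b\}$ for every $b$. A feasible $X$ is a minimizer if and only if $S(\beta)X=0$ for some $\beta\in Y$.

### B. Force Laws

A *force law with excess $e$* on a set of loads $\Omega$ is any map $Q:\Omega\to\mathcal S$ such that $Q(b)\ge0$, $\mathcal A(Q(b))=b$, and $\mathrm{tr}(CQ(b))$ exceeds its minimum by at most $e$. Its Lipschitz constant, possibly infinite, is denoted $\mathrm{Lip}(Q,\Omega)$.

Let $P^*(b)$ minimize $\mathrm{tr}(CP)-\log\det P$ subject to $\mathcal A(P)=b$. It is smooth in $b$, as in [3, Theorem III.1]. The solution with barrier weight $\epsilon>0$ is $P_\epsilon(b)=\epsilon P^*(b/\epsilon)$, so large loads and small weights are equivalent. Stationarity gives

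$$\epsilon P_\epsilon(b)^{-1}=S(\beta)\quad\text{for some }\beta\in Y. \tag{4}$$

Any feasible $X$ then satisfies $\mathrm{tr}(C(P_\epsilon-X))=\mathrm{tr}(S(\beta)(P_\epsilon-X))\le n\epsilon$. Thus $P_\epsilon$ has excess $n\epsilon$.

Differentiating (4), with $P=P_\epsilon(b)$, shows that $DP_\epsilon(b)h$ solves

$$\text{minimize }\ \mathrm{tr}(P^{-1}ZP^{-1}Z)\quad\text{subject to }\ \mathcal A(Z)=h. \tag{5}$$

It is therefore the shortest correction in the Riemannian metric used in [3].

### C. Nondegeneracy

We call the data *nondegenerate* if, for all $\beta\in Y$ and $Z\in\mathcal S$,

$$S(\beta)Z=0,\quad\mathcal A(Z)=0\quad\Longrightarrow\quad Z=0. \tag{6}$$

This is dual nondegeneracy [10] at every point of $Y$. Below, $K$ and $\kappa$ denote positive constants that may change from line to line. The next lemma is the usual quadratic growth estimate, in uniform form.

*Lemma II.1:* For nondegenerate data, the minimizer $X(b)$ of $\mathrm{tr}(CP)$ is unique and continuous in $b$. If $\Omega$ is bounded, every force law $Q$ on $\Omega$ with excess $e\le n$ satisfies

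$$\|Q(b)-X(b)\|\le K\sqrt e. \tag{7}$$

*Proof:* By (6) and compactness, $\|Z\|\le K(\|S(\beta)Z\|+|\mathcal A(Z)|)$ for all $\beta\in Y$. Let $X$ be a minimizer, choose $S=S(\beta)\ge0$ with $SX=0$, and put $P=Q(b)$. Then $\mathrm{tr}(SP)\le e$, and

$$\|P-X\|^2\le K\|SP\|^2\le K\|S\|\,\|P\|\,\mathrm{tr}(SP).$$

Adding a multiple of $P_0$ to the least norm solution of $\mathcal A(Z)=b$ gives a feasible point of cost at most $K|b|$. Hence $P$ is bounded, and (7) follows. The case $e=0$ gives uniqueness. The map $X$ is locally bounded and has a closed graph by the optimality criterion, so it is continuous. ■

## III. Singular Frames and an Upper Bound

### A. Graded Frames

The eigenvalues of $P_\epsilon(b)$ can tend to zero at different rates. We record these rates by integer grades.

A *frame of order* $k\in\{1,\dots,d\}$ consists of $\beta\in Y$, an orthogonal block diagonal matrix $V$ with columns $v_i$, and grades $\pi_i\in\{0,\dots,k\}$, such that

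$$S(\beta)v_i=0\quad\text{whenever }\pi_i>0.$$

A *position* is a pair $(i,j)$ of indices in the same block. Put

$$\mathcal A_V(Z)=\mathcal A(VZV^T),\qquad E=\{Z\in\mathcal S\mid Z_{ij}=0\text{ if }\pi_i+\pi_j<k\}. \tag{8}$$

Limits of frames are always taken with the order and grades fixed. A frame is:

- *singular* if $\mathcal A_V|_E$ is neither injective nor surjective;
- *tight* if its columns of positive grade span $\ker S(\beta)$;
- *unfolding* if it is tight, singular, and a limit of tight nonsingular frames.

The data are *regular* if they are nondegenerate and every singular frame is a limit of unfolding frames. Section V shows that generic data are regular.

For nondegenerate data, a frame of order $k$ *lies over* $b$ if the range of $X(b)$ is contained in the span of its columns of grade $k$. The *order* $k(b)$ of a load is the least order of a singular frame over $b$, or $\infty$ if there is none. When $k=\infty$, we read $1/k$ as $0$ and $k/(k+1)$ as $1$.

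The following lemma explains why orders up to $d$ suffice.

*Lemma III.1:* Given $y_1,\dots,y_n\ge0$ and $L>0$, there are grades $\pi_i\in\{0,\dots,d\}$ such that, at every position,

$$\pi_i+\pi_j\ge d\iff y_i+y_j\ge L.$$

Moreover, $\pi_i=0$ if $y_i=0$, and $\pi_i=d$ if $y_i\ge L$.

*Proof:* Put $z_i=y_i-L/2+\eta$ with $\eta>0$ small. Then $z_i+z_j$ never vanishes, and it is positive exactly when $y_i+y_j\ge L$. List the indices of one block by decreasing $|z_i|$, and cut the list into maximal runs of equal sign. There are at most $d$ runs, and $z_i+z_j$ has the sign of the earliest run containing $i$ or $j$.

Assign to the runs consecutive terms of the sequence $d,0,d-1,1,\dots$, which has $d+1$ terms. Start at $d$ if the first run is positive, and at $0$ otherwise. Along this sequence, $\pi-d/2+1/4$ alternates in sign and decreases in modulus, which gives the equivalence. An index with $y_i=0$ lies in the first negative run. An index with $y_i\ge L$ lies in the first run, which is then positive. ■

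### B. Sensitivity of the Optimal Grasp

Sorting the weights of a least squares problem is a familiar device in linear programming, see for example [15]. Here the weights are products of eigenvalues, and this product structure restricts the exponents.

*Proposition III.1:* Let the data be nondegenerate, let $\Omega$ be compact, and let $k\in\{1,\dots,d,\infty\}$. If $k(b)\ge k$ on $\Omega$, then

$$\|DP_\epsilon(b)\|\le K\epsilon^{-1/(2k)}\quad\text{for }b\in\Omega,\ 0<\epsilon\le1.$$

*Proof:* Otherwise, $\epsilon^{1/(2k)}\|DP_\epsilon(b)h\|\to\infty$ along a sequence of triples $(\epsilon,b,h)$ with $|h|=1$. Smoothness of $P^*$ forces $\epsilon\to0$. Write

$$P_\epsilon(b)=V\mathrm{diag}(x_i)V^T,\qquad DP_\epsilon(b)h=VZV^T,$$

with $V$ orthogonal and block diagonal. Let $K_0$ bound the eigenvalues of $S$ on $Y$, and put $p_i=K_0x_i/\epsilon$. By (4),

$$S(\beta)v_i=(K_0/p_i)v_i,\qquad 1\le p_i\le K/\epsilon.$$

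Give the position $(i,j)$ the weight $p_ip_j$. Pass to a subsequence on which $(b,\beta,V)\to(\bar b,\bar\beta,\bar V)$, each $x_i$ converges, each $p_i$ is bounded or tends to infinity, and the ordering of the weights, including ties, is fixed. Then $P_\epsilon(b)\to X(\bar b)$, and $S(\bar\beta)\bar v_i=0$ whenever $p_i\to\infty$.

Call a symmetric set of positions injective, or surjective, if $\mathcal A_{\bar V}$ has that property on the matrices supported there. Let $w_+$ be the largest weight for which $\{p_ip_j\ge w_+\}$ is not injective. Let $w_-$ be the largest weight for which $\{p_ip_j\ge w_-\}$ is surjective. Both exist by the standing assumption.

The equation $\mathcal A_V(\cdot)=h$ has a bounded solution supported on $\{p_ip_j\ge w_-\}$. Comparing with it in (5) gives

$$\sum_{i,j}Z_{ij}^2/(p_ip_j)\le K/w_-.$$

The entries of weight at most $w_+$ are therefore $O(\sqrt{w_+/w_-})$. The remaining positions form an injective set, so $\|Z\|\le K(1+\sqrt{w_+/w_-})$.

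By (6), the positions where both $p_i$ and $p_j$ tend to infinity form an injective set. Thus some position of weight at least $w_+$ has a bounded factor. We have shown

$$\epsilon^{1/k}w_+/w_-\to\infty,\qquad w_+\le K/\epsilon,\qquad w_-\ge1. \tag{9}$$

Suppose first that $k$ is finite. Then (9) gives $w_+\to\infty$ and, eventually, $w_-<w_+^{1-1/k}$. This is impossible for $k=1$. For $k\ge2$, put

$$\pi_i=\min\{k-1,\ \lfloor k\log p_i/\log w_+\rfloor\},$$

which is constant on a further subsequence. Then

$$p_ip_j\ge w_+\ \Longrightarrow\ \pi_i+\pi_j\ge k-1\ \Longrightarrow\ p_ip_j>w_-. \tag{10}$$

The positions satisfying the middle condition thus form a set that is neither injective nor surjective. Also, $\pi_i>0$ implies $p_i\to\infty$, while $\pi_i<k-1$ implies $p_i<w_+^{1-1/k}$ and hence $x_i\to0$. So $(\bar\beta,\bar V,\pi)$ is a singular frame of order $k-1$ over $\bar b$, a contradiction.

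If $k=\infty$, put $L=\frac12\log(w_+w_-)$. Let $y_i=\log p_i$ if $p_i\to\infty$, and $y_i=0$ otherwise. Take the grades of Lemma III.1, again constant on a subsequence. Since $w_+/w_-\to\infty$, (10) eventually holds with $d$ in place of $k-1$. Bounded $p_i$ receive grade $0$. If $x_i\not\to0$, then $p_i\ge\kappa w_+$, so $y_i\ge L$ and $\pi_i=d$. We obtain a singular frame of order $d$ over $\bar b$, again a contradiction. ■

## IV. A Lower Bound for All Force Laws

### A. Nearby Loads With Distant Minimal Forces

The next construction supplies the matching lower bound. For $k=1$, its scaling is that of Robinson's example [12].

*Proposition IV.1:* Let the data be nondegenerate, and let an unfolding frame of order $k$ lie over an interior point $b_0$ of $\Omega$. Then for every small $t>0$ there are $b,b'\in\Omega$ with

$$|b-b'|\le Kt^{k+1},\qquad\|X(b)-X(b')\|\ge\kappa t^k. \tag{11}$$

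*Proof:* Denote the frame by $(\bar\beta,\bar V,\pi)$. Write $X(b_0)=\bar VR\bar V^T$, with $R\ge0$ supported on the indices of grade $k$. Every matrix of this form is annihilated by $S(\bar\beta)$, and so is minimal for its own load. After moving $b_0$ slightly, we may assume that $R$ is positive definite on those indices.

*1) A small singular value.* Split $E=F\oplus H$. The matrices in $F$ are supported where $\pi_i+\pi_j>k$ or $\pi_i=\pi_j=k/2$. Those in $H$ are supported where $\pi_i+\pi_j=k$ and $\pi_i\ne\pi_j$.

Both grades are positive at every position of $F$. By (6), $\mathcal A_V|_F$ is therefore uniformly injective for $V$ near $\bar V$, orthogonal or not. Let $M_V$ be $\mathcal A_V|_H$ followed by orthogonal projection onto $(\mathcal A_VF)^\perp$. Let $\sigma(V)$ be its $j$th largest singular value, where $j=\min\{m,\dim E\}-\dim F$. The function $\sigma$ is locally Lipschitz, and it vanishes exactly when $\mathcal A_V|_E$ is neither injective nor surjective.

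By the curve selection lemma [16, Theorem 2.5.5], there is a continuous path of tight frames that starts at $(\bar\beta,\bar V)$ and is nonsingular thereafter. Let $(\beta_t,V_t)$ be its first point with $\sigma=t$. These points tend to $(\bar\beta,\bar V)$ as $t\to0$.

*2) The first load.* Call an index *upper* if $2\pi_i\ge k$, and *lower* otherwise. We claim that there are $\beta\in Y$ and a block diagonal $V$, with $V$ and $V^{-1}$ bounded as $t\to0$, such that $\mathcal A_V|_F$ is uniformly injective and

$$V^TS(\beta)V=\mathrm{diag}(\lambda_i),\qquad \kappa t\le\sigma(V)\le Kt,\qquad\sum_{\pi_i=k}v_iv_i^T\to X(b_0). \tag{12}$$

Here $\lambda_i=0$ for upper $i$, and $\lambda_i=t^{2\pi_i}$ for lower $i$.

To see this, consider the Schur complement of the grade $0$ submatrix of $V^TS(\beta)V$. By tightness, it is smooth near $(\bar\beta,\bar V)$ and vanishes at $(\beta_t,V_t)$. By (6), its derivative in $\beta$ is onto at $(\bar\beta,\bar V)$. The implicit function theorem gives $\beta=\beta_t+O(t^2)$ at which, for $V=V_t$, it equals $\mathrm{diag}(\lambda_i)_{\pi_i>0}$.

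Eliminating the off-diagonal submatrix changes $V_t$ by $O(t^2)$, and leaves $\sigma=t+O(t^2)$. Finally, transform the columns of grade $0$ so that their submatrix becomes $I$, and multiply the columns of grade $k$ by $R^{1/2}$. These operations preserve $F$ and $H$, and change $\sigma$ by bounded factors. This proves (12).

Put $D=\mathrm{diag}(t^{k-\pi_i})$ and introduce scaled coordinates by $P=VD\tilde PDV^T$. Use subscripts $1$ and $2$ for the upper and lower indices. Then

$$\mathrm{tr}(S(\beta)P)=t^{2k}\,\mathrm{tr}\,\tilde P_{22}. \tag{13}$$

The matrix $X$ with $\tilde X=\mathrm{diag}(I,0)$ is thus minimal for $b=\mathcal A(X)$, and $b\to b_0$. Note that all positions of the $11$ part belong to $F$, all positions of $H$ are in the $12$ and $21$ parts, and no position of $E$ is in the $22$ part.

*3) The second load.* Write $\sigma=\sigma(V)$. Choose unit singular vectors $h\in H$ and $\gamma\perp\mathcal A_VF$ with $M_Vh=\sigma\gamma$ and $M_V^*\gamma=\sigma h$. There is a bounded $f\in F$ with $\mathcal A_V(h+f)=\sigma\gamma$. Define

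$$\tilde f=t^kD^{-1}fD^{-1},\qquad G=\frac{1}{\sigma t^k}\,DV^T(\mathcal A^*\gamma)VD.$$

Then $\tilde f$ is bounded and $\tilde f_{12}=O(t)$. The matrix $G$ vanishes on the positions of $F$ and equals $h$ on those of $H$. At all other positions $D_{ii}D_{jj}\le t^{k+1}$, so $G$ is bounded. Hence $G_{11}=0$ and

$$J:=G_{12}=h_{12}+g,\qquad\|J\|^2=\tfrac12+\|g\|^2,$$

where $g$ is supported outside the positions of $E$. Observe that $\mathrm{tr}(G\tilde P)$ depends only on the load $\mathcal A(P)$.

For a small fixed $\delta>0$, define $P\ge0$ by

$$\tilde P_{11}=I+\delta\tilde f_{11},\qquad\tilde P_{12}=\delta(J+\tilde f_{12}),\qquad\tilde P_{22}=\tilde P_{12}^T\tilde P_{11}^{-1}\tilde P_{12}.$$

Then $D(\tilde P-\tilde X)D=\delta t^k(h+f)+O(t^{k+1})$. The load $b'=\mathcal A(P)$ therefore satisfies

$$b'-b=\delta t^k\sigma\gamma+O(t^{k+1})=O(t^{k+1}).$$

*4) Separation.* Put $X'=X(b')$, and suppose that $\|X'-X\|=o(t^k)$ along some sequence $t\to0$. Since $D_{ii}D_{jj}\ge t^k$ on the positions of $E$, we have $\tilde X'_{11}\to I$, and $\tilde X'$ tends to zero on the positions of $H$.

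In the rest of the proof, the $O$-constants are independent of $\delta$ and $t$. Minimality of $X'$ and (13) give

$$\mathrm{tr}\,\tilde X'_{22}\le\mathrm{tr}\,\tilde P_{22}=\delta^2\|J\|^2+O(\delta^3)+o(1).$$

Since $\tilde X'\ge0$, we have $\|\tilde X'_{12}\|^2\le\lambda_{\max}(\tilde X'_{11})\,\mathrm{tr}\,\tilde X'_{22}$. Thus $\|\tilde X'_{12}\|\le\delta\|J\|+O(\delta^2)+o(1)$, and

$$\mathrm{tr}(G\tilde X')\le2\delta\|g\|\,\|J\|+O(\delta^2)+o(1).$$

On the other hand, $X'$ and $P$ have the same load, so

$$\mathrm{tr}(G\tilde X')=\mathrm{tr}(G\tilde P)=2\delta\|J\|^2+O(\delta^2).$$

It follows that

$$\tfrac14=\tfrac12(\|J\|^2-\|g\|^2)\le\|J\|(\|J\|-\|g\|)\le O(\delta)+o(1).$$

This is false when $\delta$ is small enough, and (11) follows. ■

### B. Main Result

*Theorem IV.1:* Let the data be regular, let $\bar b\in\mathbb R^m$, and put $k=k(\bar b)$. For every sufficiently small closed ball $\Omega$ about $\bar b$ there are $K,\kappa>0$ with the following properties.

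1. The law $P^*$, which has excess $n$, satisfies $\mathrm{Lip}(P^*,T\Omega)\le KT^{1/(2k)}$ for $T\ge1$.
2. Every force law $Q$ on $T\Omega$ with excess $e>0$ satisfies $\mathrm{Lip}(Q,T\Omega)\ge\kappa(T/e)^{1/(2k)}$, provided $T\ge Ke$.
3. The minimal forces $X(b)$ are Hölder continuous on $\Omega$ with exponent $k/(k+1)$, and with no larger exponent.

If $\bar b=0$, the ball may have any radius.

*Proof:* The singular frames of each order form a compact set, and $X$ is continuous. Hence $k(b)\ge k$ near $\bar b$. If $\bar b=0$, this holds for all $b$, since every frame lies over $0$. Proposition III.1 and convexity of $\Omega$ give $\mathrm{Lip}(P_\epsilon,\Omega)\le K\epsilon^{-1/(2k)}$. This is statement 1 with $\epsilon=1/T$.

By (7), for $b,b'\in\Omega$ and $0<\epsilon\le1$,

$$\|X(b)-X(b')\|\le K\sqrt\epsilon+K\epsilon^{-1/(2k)}|b-b'|.$$

For finite $k$ and $|b-b'|\le1$, take $\epsilon=|b-b'|^{2k/(k+1)}$. For $k=\infty$, let $\epsilon\to0$. This gives the Hölder continuity in statement 3. If $k=\infty$, the remaining claims follow from $\mathcal A(Q(b))=\mathcal A(X(b))=b$.

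Let $k$ be finite. Take a singular frame of order $k$ over $\bar b$, and write $X(\bar b)=VRV^T$. By regularity, there are unfolding frames with matrices $V'$ arbitrarily near $V$. They lie over the loads $\mathcal A(V'RV'^T)$, which approach $\bar b$. So Proposition IV.1 applies, and (11) excludes every larger Hölder exponent.

Finally, $b\mapsto Q(Tb)/T$ is a force law on $\Omega$ with excess $e/T$ and the same Lipschitz constant as $Q$. By (7) and (11),

$$\mathrm{Lip}(Q,T\Omega)\ge\frac{\kappa t^k-2K\sqrt{e/T}}{Kt^{k+1}}.$$

When $e/T$ is small, we may choose $t$ with $\kappa t^k=4K\sqrt{e/T}$. This proves statement 2. ■

Beyond nondegeneracy, regularity was used only to supply an unfolding frame. The theorem therefore also holds for nondegenerate data if $k(\bar b)=\infty$, or if an unfolding frame of order $k(\bar b)$ lies over $\bar b$.

## V. Generic Grasps and Examples

### A. Frames in Terms of Forces

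For a grasp, $\beta=(v,\omega)$ is a twist, with velocity $u_i=v+\omega\times r_i$ at contact $i$. Put $a_i=2\mu_i\mathbf n_i$ and $s_i=a_i-u_i$. By (1) and (2), the $i$th block of $S(\beta)$ satisfies

$$\mathrm{tr}(S_iP_i)=s_i\cdot c_i.$$

Thus $S_i\ge0$ means that $s_i$ lies in the dual friction cone.

In a frame of order $1$ or $2$, the space $VEV^T$ assigns a subspace of forces to each finger. Call its dimension the *level* of that finger.

- At level $0$, both grades vanish. Tightness requires $s_i$ to be interior to the dual cone.
- At levels $1$ and $2$, exactly one grade is positive. The subspace is, respectively, the line through a unit generator $\ell_i$ of the friction cone, or the tangent plane along $\ell_i$. If $\nu_i$ is the inward unit normal of that plane, then $s_i=\rho_i\nu_i$ with $\rho_i\ge0$. Tightness requires $\rho_i>0$.
- At level $3$, both grades are positive and $s_i=0$.

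Level $1$ has grades $(1,0)$ and occurs only in frames of order $2$. With $\mu_i=\tan\varphi_i$, we have

$$a_i=2\sin\varphi_i\,(\ell_i+\tan\varphi_i\,\nu_i). \tag{14}$$

Conversely, an orthonormal pair $(\ell_i,\nu_i)$ and an angle $\varphi_i\in(0,\pi/2)$ define, through (14), a contact with that generator and tangent plane.

### B. Regularity Is Generic

Here *generic* means outside a semialgebraic set of lower dimension. A generic property holds on an open dense set of full measure.

*Theorem V.1:* Generic data $(\mathcal A,C)$ satisfying the standing assumption are regular. So is a generic force closure grasp with $N$ point contacts and $C=I$, the parameters being the contact points, the contact axes, and the friction coefficients.

*Proof:* Let $\theta$ denote the parameters of either family. We verify three facts.

(a) Almost every $\theta$ is nondegenerate.

(b) A singular frame can be made tight, and kept singular, by an arbitrarily small change of $(\theta,\beta,V)$.

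(c) A tight frame of nondegenerate data can be made nonsingular, and kept tight, by such a change.

These suffice. By Hardt's theorem [16, Theorem 9.3.2], a semialgebraic family of subsets of a Euclidean space is topologically trivial, together with the ambient space, over each piece of a finite semialgebraic partition of the parameter set. At parameters interior to a piece, closure therefore commutes with taking the fiber. Hence, for generic $\theta$, the changes in (b) and (c) can be made with $\theta$ fixed. Together with (a), whose exceptional set is semialgebraic, this gives regularity.

*1) General data.* Condition (6) says that $\beta\mapsto S(\beta)$ is transversal on $Y$ to the manifolds of matrices with fixed block ranks. Since $(C,\beta)\mapsto S(\beta)$ is a submersion, (a) follows from Sard's theorem. For (b), add a small positive multiple of $\sum_{\pi_i=0}v_iv_i^T$ to $C$. For (c), perturb $\mathcal A$ to have maximal rank on $VEV^T$, and adjust $C$ to keep $S(\beta)$ fixed.

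*2) Grasps, property (a).* It again suffices to prove transversality when the parameters vary as well. If $s_i=0$, varying $a_i$ moves $s_i$ in every direction. If $S_i$ has rank one, vary $\varphi_i$ in (14) with $\ell_i,\nu_i$ fixed. Then $s_i\cdot\ell_i=2\sin\varphi_i-u_i\cdot\ell_i$ has nonzero derivative, and so does the smallest eigenvalue of $S_i$. Each variation affects one block only.

*3) Grasps, property (b).* Replace $\beta$ by $\lambda\beta$, with $\lambda>1$ close to $1$. At a finger of level $3$, replace $a_i$ by $\lambda a_i$. At any other finger with singular $S_i$, write $s_i=\rho_i\nu_i$, using the generator of the frame if the level is $1$ or $2$. Keep $\ell_i,\nu_i$ fixed and set $\sin\varphi_i'=\lambda\sin\varphi_i$. By (14),

$$s_i'=\lambda\left[\rho_i+2\sin\varphi_i(\tan\varphi_i'-\tan\varphi_i)\right]\nu_i,$$

which is a positive multiple of $\nu_i$. If the level is $0$, increase $\varphi_i'$ slightly further. This gives $s_i'$ a small positive component along $\ell_i$, and moves it into the interior of the dual cone. The frame is now tight. The contact points and force subspaces are unchanged, so it is still singular.

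*4) Grasps, property (c).* Keep $\beta$ fixed. At most one finger has level $3$, since two such fingers could exert opposite forces along a line through both contacts, contrary to (6).

A finger of level $1$ or $2$ is specified by $r_i$ and an orthonormal pair $(\ell_i,\nu_i)$ whose span contains $u_i$, with $2\sin\varphi_i=u_i\cdot\ell_i$. Rotate the pair slightly in its plane so that $u_i\cdot\nu_i\ne0$. Then $r_i$ and either one of $\ell_i,\nu_i$ can be perturbed freely, the other being recovered from $u_i$ by orthogonalization. Tightness is preserved.

Start with the finger of level $3$, if there is one, and add the others in turn. Let $\mathcal W$ be the span of the wrenches obtained so far, and let the next finger have level $l\le2$. Choose a space $\Gamma$ of twists annihilating $\mathcal W$, of dimension $j=\min\{l,6-\dim\mathcal W\}$.

A nonzero twist has zero velocity on at most a line. The points where some nonzero twist in $\Gamma$ has zero velocity thus form a set of dimension at most $2$. Move $r_i$ off this set, so that the velocities of $\Gamma$ at $r_i$ span $j$ dimensions. After a small change of the finger's line or plane, its pairing with these velocities has rank $j$. Then $\dim\mathcal W$ increases by $j$. The final rank is $\min\{6,\dim E\}$, as required. ■

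Taking $\bar b=0$ and $d=2$ in Theorem IV.1 answers the question of the introduction.

*Corollary V.1:* A generic force closure grasp with point contacts belongs to exactly one row of the following table. On $\{|b|\le T\}$, no force laws with excess bounded independently of $T$ have Lipschitz constants of lower order than $P^*$ as $T\to\infty$.

| $k(0)$ | Exact order of the Lipschitz constant of $P^*$ | Sharp Hölder exponent of $X$ |
|---|---|---|
| $\infty$ | $1$ | $1$ |
| $2$ | $T^{1/4}$ | $2/3$ |
| $1$ | $T^{1/2}$ | $1/2$ |

### C. The Symmetric Three-Finger Grasp

Place three fingers at the vertices of an equilateral triangle, with normals pointing to its center and a common friction coefficient $\mu$.

*Theorem V.2:* For this grasp, the conclusions of Theorem IV.1 hold at $\bar b=0$ with

$$k=1\ \text{ if }0<\mu<1/\sqrt3,\qquad k=2\ \text{ if }1/\sqrt3<\mu<\sqrt3,\qquad k=\infty\ \text{ if }\mu>\sqrt3.$$

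*Proof:* Let $e_{ij}$ be the unit vector from $r_i$ to $r_j$, and let $\{i,j,l\}=\{1,2,3\}$. The kernel of $\mathcal A$ consists of the internal forces

$$z_i=\tau_{ij}e_{ij}+\tau_{il}e_{il},\qquad\tau_{ij}=\tau_{ji}.$$

Taking all $\tau_{ij}=1$ shows force closure. Put

$$q=\frac{\sqrt3\mu-1}{\sqrt3\mu+1},\qquad s_{ij}=\frac{s_i\cdot e_{ij}}{2\sqrt3\mu}.$$

The three cases are $-1<q<0$, $0<q<1/2$, and $1/2<q<1$. The generators of cone $i$ in the plane of the triangle are $e_{ij}-qe_{il}$ and $e_{il}-qe_{ij}$. Hence $Y$ projects onto the polytope

$$s_{ij}+s_{ji}=1,\qquad s_{ij}\ge q\,s_{il}. \tag{15}$$

The twist can be chosen to give the $s_i$ arbitrary components normal to the plane. Thus points of (15) lift continuously to twists with every $s_i$ on the boundary of its dual cone.

An internal force that violates (6), or that lies in the force subspaces of a frame, satisfies $z_i\cdot s_i=0$. That is,

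$$\tau_{ij}s_{ij}+\tau_{il}s_{il}=0,\qquad i=1,2,3. \tag{16}$$

A nonzero solution has every $z_i\ne0$. Indeed, if $z_3=0$, then $\tau_{13}=\tau_{23}=0$, and (16) gives $\tau_{12}(s_{12}+s_{21})=0$.

*1) Nondegeneracy.* Suppose that $z\ne0$ violates (6). Whenever $s_i\ne0$, the force $z_i$ is along a generator, so $\tau_{ij}/\tau_{il}\in\{-q,-1/q\}$. This cannot hold at all three fingers, since the cyclic product of the ratios would be both $1$ and an odd power of $-q$.

So, say, $s_1=0$. Then $s_{21}=s_{31}=1$, and (16) gives $s_{23},s_{32}\in\{q,1/q\}$. Their sum is $1$, which forces the excluded value $q=1/2$.

*2) The case $q<0$.* For small $|\eta|$, take

$$s_{21}=s_{31}=\eta,\qquad s_{12}=s_{13}=1-\eta,\qquad s_{23}=s_{32}=\tfrac12.$$

These values satisfy (15), and give tight frames of order $1$ with levels $(2,2,2)$. The determinant of (16) is $\pm\eta(1-\eta)$. The frame at $\eta=0$ is therefore unfolding, and $k(0)=1$.

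*3) The case $q>0$.* Now $e_{ij}$ and $e_{il}$ are interior to cone $i$, so their inner products with $\nu_i$ are positive. Let $z\ne0$ be an internal force in a singular frame. No finger has level $0$, and at level $1$ or $2$ the condition $z_i\cdot\nu_i=0$ forces $\tau_{ij}\tau_{il}<0$. This cannot hold at all three fingers.

Hence one finger, say the first, has level $3$. Then $s_1=0$ and $s_{21}=s_{31}=1$, so (15) gives $s_{23},s_{32}\ge q$. This is impossible for $q>1/2$, and in that case $k(0)=\infty$.

Let $0<q<1/2$. A singular frame of order $1$ would have levels $(3,2,2)$. But then $\dim E=7$, and the kernel is the line

$$\tau_{12}=-s_{23}\tau_{23},\qquad\tau_{13}=-s_{32}\tau_{23},$$

so the map is onto. Thus $k(0)\ge2$.

For $s_1=0$ and $s_{32}\in[q,1-q]$, there are tight frames of order $2$ with levels $(3,2,1)$. Such a frame is singular exactly when $z_3=\tau_{23}(e_{32}-s_{32}e_{31})$ is along a generator, that is, when $s_{32}=q$. This frame is unfolding, and $k(0)=2$. The remark after Theorem IV.1 completes the proof. ■

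### D. Larger Blocks

The exponent $3/4$ occurs with a 3×3 block. For $\beta=(\alpha,x,y,z)$, let $S(\beta)$ have the blocks

$$S_1=\begin{bmatrix}\alpha&z/3\\ z/3&1-\alpha\end{bmatrix},\qquad S_2=\begin{bmatrix}x&z&y\\ z&y&x\\ y&x&1\end{bmatrix}.$$

On $Y$ we have $\alpha,x,y\in[0,1]$ and $|z|\le1$. Since $Y$ is compact and $S(\frac12,\frac14,\frac14,0)>0$, the standing assumption holds with this last matrix as $C$, after translating $\beta$. We keep the untranslated coordinates. For blocks $(U,Z)$,

$$-\mathcal A(U,Z)=\left(U_{11}-U_{22},\ \ Z_{11}+2Z_{23},\ \ Z_{22}+2Z_{13},\ \ \tfrac23U_{12}+2Z_{12}\right).$$

To check (6), suppose that $S_1U=0$, $S_2Z=0$, and $\mathcal A(U,Z)=0$. If $U\ne0$, then $S_1$ annihilates $(1,\pm1)$, which requires $|z|=3/2$. So $U=0$, $Z_{12}=0$, and $Z_{33}=\mathrm{tr}(S_2Z)=0$. Now $0=\det Z=2Z_{13}^3+2Z_{23}^3$. A nonzero $Z$ would thus have kernel spanned by $(1,1,-2)$, which forces $y=-1/2$. The data are therefore nondegenerate.

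Take $X(\bar b)=(\mathrm{diag}(1,0),0)$. In any frame over $\bar b$, we have $\alpha=z=0$, and the first block contributes $\{U_{22}=0\}$. This space maps bijectively onto the first and last load coordinates. Singularity is thus decided by the map

$$Z\mapsto(Z_{11}+2Z_{23},\ Z_{22}+2Z_{13}) \tag{17}$$

on the contribution of the second block.

If that block has a column $v$ of top grade, its contribution contains all $vw^T+wv^T$. A nonzero functional annihilating their images gives a matrix of the form $S_2-\mathrm{diag}(0,0,1)$, with $z=0$, that annihilates $v$. Its determinant $-x^3-y^3$ vanishes, so $v$ is parallel to $(1,1,1)$. This vector is never in $\ker S_2$ on $Y$. Hence (17) is onto.

Otherwise, for orders $1$ and $2$, the contribution consists of the matrices with range in some subspace of $\ker S_2$. On a line, (17) is injective: if it annihilates $vv^T$, then $0=v^TS_2v=v_3^2$, and so $v=0$. A plane occurs only for $x=y=0$, where (17) is onto. Thus $k(\bar b)\ge3$.

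Finally, at $\beta=0$, give the grades $2,1,0$ to the columns $(\cos\psi,\sin\psi,0)$, $(-\sin\psi,\cos\psi,0)$, and $(0,0,1)$. With grades $(3,0)$ in the first block, these are tight frames of order $3$, on which (17) has determinant $\sin2\psi$. The frame at $\psi=0$ is unfolding. Near $\bar b$, the sharp Hölder exponent is therefore $3/4$, and $\mathrm{Lip}(P^*,T\Omega)$ has exact order $T^{1/6}$.

## VI. Conclusion

For generic point contact grasps with force closure, the trace minus log-determinant cost cannot be improved in its order of worst-case load sensitivity without using more force. That order is $1$, $T^{1/4}$, or $T^{1/2}$, and it is determined by rank conditions on generators and tangent planes of the friction cones. When the sensitivity is unbounded, no other cost with bounded excess can remove the growth, although increasing the friction can do so in the three-finger example.

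The constants have not been estimated, and soft finger geometries and degenerate data have not been treated. It also remains open which orders $k\ge4$ occur for generic programs with larger blocks.
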